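# On the price of choosing ε in All ε-Best Arms Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of all the $\varepsilon$-good arms among $K$ Gaussian arms when the learner may pick $\varepsilon$ in a given window. We ask what it costs to compete with the easiest tolerance in hindsight, whose characteristic time is $\inf_\varepsilon T^*_\varepsilon(\mu)$. Let $L=\log(1/\delta)$, where $\delta$ is the risk. For a window starting at zero and $3\le L\le cK^4$, the best sample complexity that can be guaranteed uniformly over instances is

$$\inf_\varepsilon T^*_\varepsilon(\mu)\cdot\Big(L+\Theta\big(K^{1/3}L^{2/3}+\sqrt{KL}\big)\Big).$$

The leading constant is exact, and $\Theta$ hides only universal constants. At a fixed risk, the overhead is thus of order $\sqrt K$, whereas it is at least linear in $K$ when $\varepsilon$ is prescribed. We also solve the problem for windows with a positive lower end, and determine when the linear cost returns.

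## 1 Introduction

All $\varepsilon$-Best Arms Identification is due to [MJTN20]. A learner samples $K$ Gaussian arms with unit variance and unknown means $\mu_a$, and must return $G_\varepsilon(\mu)=\{a:\mu_a\ge\max_i\mu_i-\varepsilon\}$ with probability at least $1-\delta$. As shown in [AKG22], the optimal sample complexity is equivalent to $T^*_\varepsilon(\mu)\log(1/\delta)$ when $\delta\to0$, where

$$T^*_\varepsilon(\mu)^{-1}=\sup_{\omega}\ \inf_{\lambda:\,G_\varepsilon(\lambda)\ne G_\varepsilon(\mu)}\ \sum_a\omega_a\frac{(\mu_a-\lambda_a)^2}{2}$$

and $\omega$ ranges over probability vectors. Both papers also exhibit instances that require of order $K\,T^*_\varepsilon(\mu)$ samples at a fixed risk.

The characteristic time $T^*_\varepsilon(\mu)$ blows up each time the threshold $\max_i\mu_i-\varepsilon$ crosses an arm. Yet the exact value of $\varepsilon$ seldom matters. A laboratory that asks for all compounds within $0.10$ of the best may be just as content with the complete list of those within $0.09$. We therefore fix a window $E=[\varepsilon_-,\varepsilon_+]$ and leave the choice to the learner. An algorithm is $\delta$-PAC if, for every $\mu\in\mathbb R^K$, it stops after an almost surely finite number $\tau$ of pulls and returns $\hat\varepsilon\in E$ and $\hat G$ with $\mathbb P_\mu(\hat G\neq G_{\hat\varepsilon}(\mu))\le\delta$. The natural benchmark is

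$$T_E(\mu)=\inf_{\varepsilon\in E}T^*_\varepsilon(\mu).$$

How close to $T_E(\mu)\log(1/\delta)$ can one get without knowing which tolerance is easy? Writing $L=\log(1/\delta)$, we make the following contributions.

- When $K\le L$, we give an algorithm that needs $T_E(\mu)(L+O(K^{1/3}L^{2/3}))$ samples. The second-order term is optimal as long as $L\le cK^4$.
- When $K\ge L$ and $\varepsilon_-=0$, the optimal guarantee is of order $T_E(\mu)\sqrt{KL}$. The algorithm that attains it gives up on the easiest tolerance. It looks for a sparsely populated range of thresholds and cuts there.
- When $\varepsilon_->0$, a third term appears, and we determine its order as well. It interpolates between the square-root cost and the linear cost of [MJTN20, AKG22].

Our problem has many correct answers. For such problems, [DK19] and [PBC26] showed that the easiest answer governs the limit $\delta\to0$ on each fixed instance, for finite and infinite answer sets respectively. These limits do not measure the cost of finding that answer. The MaxGap bandit of [KTN19] also cuts the arms at a data-dependent place, but it must identify the largest gap. The slack version in [MJTN20] accepts any set between $G_{\varepsilon_-}$ and $G_{\varepsilon_+}$, so it may keep an arm and discard a better one. For Best Arm Identification, the moderate-confidence regime studied in [SJR17] has recently been characterized up to constants [AKL26, YZZ26]. We know of no earlier study of the price of choosing $\varepsilon$.

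Throughout, $K\ge2$, $L\ge3$, $0<\varepsilon_+\le1$ and $r:=\varepsilon_-/\varepsilon_+\in[0,1/2]$. We set $\gamma=\varepsilon_+-\varepsilon_-$. The letters $c,C$ denote positive universal constants that may change from line to line. Section 2 states the results, Sections 3 and 4 build the algorithms, and the appendices prove the theorems.

## 2 Lower bounds and matching algorithms

In the analysis we order the arms so that $\mu_1\ge\dots\ge\mu_K$, and we call $\Delta_a=\mu_1-\mu_a$ the gap of arm $a$.

**Definition 1.** The *price* $R$ is the infimum of the numbers $R'$ for which some $\delta$-PAC algorithm satisfies

$$\mathbb E_\mu[\tau]\le R'\,T_E(\mu)+K\qquad\text{for all $\mu$ with }\Delta_2\le\varepsilon_+ .$$

The term $K$ pays for one pull of each arm. If $\Delta_2>\varepsilon_+$, every tolerance in $E$ selects the best arm alone and there is nothing to choose. Algorithms must still be correct on these instances.

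**Theorem 1.** *Let*

$$\Phi=K^{1/3}L^{2/3}+\sqrt{KL}+\min\{K,\ r^2K^2L\}.$$

*Then $R\le L+C\Phi$. If $L\le cK^4$, then also $R\ge L+c\Phi$.*

In particular, as $K\to\infty$, we have $R/L\to1$ if and only if $K/L\to0$. We derive Theorem 1 from four bounds at the end of this section.

### 2.1 Certificates

For $N\in[0,\infty)^K$, write $\|x\|_N^2=\sum_aN_ax_a^2$ and $|N|=\sum_aN_a$. We say that $N$ *certifies* $\varepsilon$ at $\mu$ if $G_\varepsilon(\lambda)=G_\varepsilon(\mu)$ throughout the ellipsoid $\|\lambda-\mu\|_N<1$. By homogeneity,

$$T^*_\varepsilon(\mu)=2\inf\{|N|:N\text{ certifies }\varepsilon\text{ at }\mu\}.$$

Define

$$H(x)=\sum_a\frac1{(\Delta_a-x)^2},\qquad A(x)=\sum_a\frac1{(\Delta_a+x)^2},\qquad \alpha=\min_{a\in G_\varepsilon(\mu)}(\varepsilon-\Delta_a).$$

Parts (i) and (ii) below restate, with explicit constants, a comparison known from [MJTN20] and [AKG22, Remark 1].

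**Lemma 2.**

(i) *$T^*_\varepsilon(\mu)\le16(H(\varepsilon)+A(\alpha))$.*

(ii) *If $N$ certifies $\varepsilon$, then $N_a\ge(\Delta_a-\varepsilon)^{-2}$ for $a\ge2$. If moreover $|G_\varepsilon(\mu)|\ge2$, then $N_a\ge\max\{(\Delta_a-\varepsilon)^{-2},(\Delta_a+\alpha)^{-2}\}$ for all $a$.*

(iii) *$T_E(\mu)\le CK^3/\varepsilon_+^2$. If $\Delta_2\le\varepsilon_+$, then $T_E(\mu)\ge2/\varepsilon_+^2$.*

*Proof.* (i) Let $g=\min_a|\Delta_a-\varepsilon|$. Take $N_1=4/g^2$, and $N_a=4(\Delta_a-\varepsilon)^{-2}+4(\Delta_a+\alpha)^{-2}$ for $a\ge2$. In the ellipsoid, arm $a$ moves by less than $|\Delta_a-\varepsilon|/2$. The maximum rises by less than $\alpha/2$ and falls by less than $g/2$. Hence no arm changes status.

(ii) Moving an arm $a\ge2$ by slightly more than $|\Delta_a-\varepsilon|$ can change its status. If the last good arm is $k\ge2$, raising any $a\ne k$ by more than $\Delta_a+\alpha$ makes $k$ bad. The two remaining inequalities follow from $N_1,N_k\ge\alpha^{-2}\ge\varepsilon^{-2}$.

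(iii) Some $\varepsilon\in E$ is at distance at least $\gamma/(2K+2)$ from every gap; apply (i) to it. The lower bound is (ii) with $a=2$. ∎

### 2.2 Lower bounds

**Theorem 3.** *If $K\ge CL$, then $R\ge c\big(\sqrt{KL}+\min\{K,r^2K^2L\}\big)$.*

**Theorem 4.** *If $C\le L\le cK^4$ and $K\le L^2$, then $R\ge L+c\min\{L,K^{1/3}L^{2/3}\}$.*

**Where the exponents come from.** Fill the window with arms at spacing $d$ and put $j$ tied arms at the top. Every tolerance then costs about $jL/d^2$ samples. Now open a hole of width $jd$ at an unknown place. The benchmark drops to $1/(jd^2)$, but finding the hole takes $K/(j^3d^2)$ samples. Searching for the hole and ignoring it cost the same when $j^4=K/L$, and the price is then $j^2L=\sqrt{KL}$.

For Theorem 4, we make one of many nearly tied tolerances easier by a factor $1-\eta$. In units of $T_E$, missing it costs $\eta L$ and looking for it wastes $K/\eta^2$. These balance at $\eta^3=K/L$.

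### 2.3 Algorithms

We allow non-integer sample sizes: drawing $u>0$ samples from arm $a$ yields an independent $\mathcal N(\mu_a,1/u)$ estimate. To implement this, interpolate the partial sums of each arm by independent Brownian bridges and read successive increments of the resulting Brownian motion with drift. This costs at most one extra pull per arm over the whole run.

**Theorem 5.** *Let $K\le L$. Select-and-Test (Algorithm 1) is $\delta$-PAC. If $\Delta_2\le\varepsilon_+$, it satisfies*

$$\mathbb E_\mu[\tau]\le T_E(\mu)\big(L+CK^{1/3}L^{2/3}\big)+K .$$

**Theorem 6.** *Scan-and-Split (Algorithm 2) with parameter $j\in[1,K]$ is $\delta$-PAC. Let $\Delta_2\le\varepsilon_+$ and $\varepsilon\in E$. If $\varepsilon\ge2\varepsilon_-$ or $j\ge rK$, then*

$$\mathbb E_\mu[\tau]\le C\,T^*_\varepsilon(\mu)\big(j^2L+K/j^2\big)+K .$$

**Remark 1.** For $K\ge L$, the choice $j=(K/L)^{1/4}$ competes at price $O(\sqrt{KL})$ with every tolerance $\varepsilon\ge2\varepsilon_-$. The third term of $\Phi$ is therefore due only to the tolerances near the lower end of the window.

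*Proof of Theorem 1.* For $K\le L$, the upper bound is Theorem 5. For $K>L$, Theorem 5 applied with risk $e^{-K}$ gives $R\le CK$. Theorem 6 with $j=\max\{(K/L)^{1/4},rK\}$ gives $R\le C(\sqrt{KL}+r^2K^2L)$. The smaller of the two is $O(\Phi)$.

For the lower bound, fix a large constant $C_*$. If $K\ge C_*L$, Theorem 3 gives $R\ge c\Phi\ge2L$, hence $R-L\ge c\Phi/2$. Otherwise $\Phi\le C\min\{L,K^{1/3}L^{2/3}\}$. In that case, the condition $3\le L\le cK^4$ with $c$ small forces both $K$ and $L>K/C_*$ to be large, so Theorem 4 applies. ∎

## 3 Reaching the exact constant: Select-and-Test

The algorithm first selects an answer and an allocation, then verifies the answer on fresh samples, in the spirit of [Kar16]. Selecting from uniform samples with a union bound would lose a factor $\log K$. We avoid this by running the plug-in sampling rule of Track-and-Stop [GK16] and freezing it at a random time. That greedy sampling can avoid this logarithm when selecting a single arm was observed in [LFH25].

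**Lemma 7.** *Let $(f_p)$ be a family of functions on $\mathbb R^K$, where $f_p$ is 1-Lipschitz for $\|\cdot\|_{\omega^p}$ and $\omega^p$ is a probability vector. Suppose $f^*=\sup_pf_p(\mu)<\infty$, and let $\sigma>0$. With $2K/\sigma^2$ samples one can output an index $p$ and a number $\hat f$ such that the diameter $Z$ of $\{f^*,f_p(\mu),\hat f\}$ satisfies $\mathbb E[Z^2]\le16\sigma^2$.*

*Proof.* A batch consists of $\sigma^{-2}$ samples. Draw one batch from each arm. For $t=1,\dots,K$, let $\hat\mu_t$ be the current empirical means and choose $p_t$ maximizing $f_p(\hat\mu_t)$ up to $\sigma/4$. Then draw $a_t\sim\omega^{p_t}$ and give that arm one more batch. Finally, output $p_t$ and $\hat f=f_{p_t}(\hat\mu_t)$ for a uniformly random $t$.

Fix $p^*$ with $f_{p^*}(\mu)\ge f^*-\sigma/4$. The Lipschitz property and $f_{p_t}(\mu)\le f^*$ give

$$Z\le\sigma/2+\|\hat\mu_t-\mu\|_{\omega^{p^*}}+\|\hat\mu_t-\mu\|_{\omega^{p_t}} .$$

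Let $\xi_{a,s}\sim\mathcal N(0,\sigma^2/s)$ be the error on arm $a$ after $s$ batches. Doob's inequality for reverse martingales gives $\mathbb E\sup_s\xi_{a,s}^2\le4\sigma^2$. So the second term has $L^2$ norm at most $2\sigma$.

For the third term, $\mathbb E\|\hat\mu_t-\mu\|^2_{\omega^{p_t}}=\mathbb E(\hat\mu_{t,a_t}-\mu_{a_t})^2$ for each $t$. Each pair $(a,s)$ supplies the error $\hat\mu_{t,a_t}-\mu_{a_t}$ in at most one round. Since $x^2\le\sigma^2+x^4/(4\sigma^2)$,

$$\mathbb E\sum_{t=1}^K(\hat\mu_{t,a_t}-\mu_{a_t})^2\le K\sigma^2+\sum_{a,s}\frac{\mathbb E\xi_{a,s}^4}{4\sigma^2}=K\sigma^2\Big(1+\frac{\pi^2}8\Big)\le\frac94K\sigma^2 .$$

Hence the third term has $L^2$ norm at most $3\sigma/2$. ∎

For $p=(\varepsilon,G,\omega)$ with $\varepsilon\in E$, let

$$D_p(x)=\inf\{\|x-\lambda\|_\omega:G_\varepsilon(\lambda)\ne G\}.$$

This function is 1-Lipschitz for $\|\cdot\|_\omega$, and it vanishes wherever the answer $(\varepsilon,G)$ is wrong. Moreover, $D^*:=\sup_pD_p(\mu)=\sqrt{2/T_E(\mu)}$.

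**Algorithm 1: Select-and-Test.** Let $\eta=(K/L)^{1/3}$ and $Q=\lceil1/\eta\rceil$. In epochs $n=1,2,\dots$, each using fresh samples:

1. Set $\rho=2^{-n}\varepsilon_+$ and $b=\sqrt K+\sqrt{2\log(2^nQ/\delta)}$.
2. Apply Lemma 7 to $(D_p)$ with $\sigma=\eta\rho/80$, obtaining $p=(\varepsilon,G,\omega)$ and $\hat D$. If $\hat D<\rho$, end the epoch.
3. Start a test on new samples, in which arm $a$ has $t\omega_a$ samples at time $t$. Let $\hat\mu_t$ be their means. At each time $t=64ib^2/(Q\rho^2)$, $i=1,\dots,Q$, return $(\varepsilon,G)$ if $\sqrt t\,D_p(\hat\mu_t)\ge b$.

## 4 Handling many arms: Scan-and-Split

Fix $\sigma>0$ and $j\in[1,K]$. Let $h=\lceil\log_4K\rceil$ and $w_i=2^i\sigma$. The *crowding* of an interval $I$ is

$$F(I)=\sum_a\min\{1,\ \sigma^2/\operatorname{dist}(\mu_a,I)^2\}.$$

The first tool finds an interval of crowding $O(j)$ for the cost of locating only $K/j$ arms to precision $\sigma$.

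**Lemma 8 (Scan).** *Given at most $\lceil K/j\rceil$ intervals, one can select one of them using at most $CK/(j\sigma^2)$ samples, with the following guarantee. If some interval has $F\le7j$, then the selected one has $F\le1550j$ with probability at least $0.9$.*

*Proof.* **Probes.** A probe consists of a uniformly random arm $a$ and independent estimates $Y_i\sim\mathcal N(\mu_a,w_i^2/(16i))$ for $i=h,\dots,1$. Each estimate is drawn only when first needed.

For an interval $I$, let $q$ be the largest $i$ with $\operatorname{dist}(Y_i,I)>w_i$, or $0$ if there is none. Set $X(I)=4^{-q}$. Computing $X(I)$ requires only the $Y_i$ with $i\ge q$, which cost at most $\sum_{i\ge q}16i/w_i^2\le C\sqrt{X(I)}/\sigma^2$ samples.

Condition on $a$, and put $z=\operatorname{dist}(\mu_a,I)/\sigma$ and $\phi=\min\{1,z^{-2}\}$. With probability at least $1-\sum_{i\ge1} e^{-2i}\ge5/6$, every $Y_i$ is within $w_i/2$ of $\mu_a$, and then $X(I)\ge\phi/4$. Conversely,

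$$X(I)\le4^{-h}+\sum_{i=1}^h4^{1-i}\,\mathbf 1\{\operatorname{dist}(Y_i,I)\le w_i\}.$$

The terms with $2^i>z/2$ add up to at most $64/(3z^2)$. For each other term, the event has probability at most $\exp(-2z^2/4^i)\le16^i/(2z^4)$, so these contribute at most $2/(3z^2)$ in expectation. Using also $X\le1$ and averaging over $a$, we find that $p(I)=\mathbb EX(I)$ satisfies

$$F(I)/5\le Kp(I)\le22F(I)+1 .$$

Let $v=155j/K$. By assumption some interval has $p\le v$, and it suffices to find one with $p\le2v$.

**Rounds.** We halve the list as in Median Elimination [EMM06]. Let $M_1$ be its initial size, and set

$$M_{s+1}=\lceil M_s/2\rceil,\qquad v_s=v(2-1/s),\qquad n_s=\lceil16s^2(s+1)^2(s+3)/v\rceil .$$

While $M_s\ge2$, round $s$ uses $n_s$ new probes, shared by all remaining intervals. For each interval, add up $X(I)$ over these probes, and reject $I$ as soon as the sum exceeds $n_s(v_s+v_{s+1})/2$. Keep any $M_{s+1}$ unrejected intervals, or all of them if there are fewer. At the end, return the remaining interval, or an arbitrary one if none remains.

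Suppose that round $s$ starts with an interval satisfying $p\le v_s$. By Chernoff's bounds, it is rejected with probability at most $e^{-s-3}$. Likewise, each interval with $p>v_{s+1}$ escapes rejection with probability at most $e^{-s-3}$. By Markov's inequality, fewer than $M_{s+1}$ of the latter escape, except with probability $2e^{-s-3}$. Outside these events, an interval with $p\le v_{s+1}$ is kept. The total failure probability is at most $3\sum_{s\ge1}e^{-s-3}<0.1$.

**Cost.** In round $s$, the values $X(I)$ computed for one interval add up to at most $2vn_s+1\le Cs^5$. A probe costs at most $C\sigma^{-2}$ times the square root of the largest value computed from it. By Cauchy–Schwarz, the round costs at most

$$C\sigma^{-2}\sqrt{n_sM_ss^5}\le C\sigma^{-2}s^52^{-s/2}K/j ,$$

which is summable in $s$. ∎

The second tool finds an empty subinterval, whatever the positions of the arms.

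**Lemma 9 (Split).** *Given a closed interval $I$ and a set of arms $U$, one can output a closed interval $I_0\subset I$ of length at least $|I|/(4|U|+4)$, using at most $CL(|U|+1)^2/|I|^2$ samples. Each arm of $U$ is labelled as strictly above or strictly below $I_0$. All labels are correct with probability at least $1-\delta/3$.*

*Proof.* Let $J\ge0$ be the least integer with $2^J>|U|$, and set $I_J=I$ and $U_J=U$. For $i=J,\dots,1$, remove from $I_i$ its central open part of relative length $(i+1)^{-2}$. For each arm of $U_i$, build a confidence interval of radius $|I_i|/(3(i+1)^2)$ and risk $4^{-i}\delta/3$.

Each confidence interval meets at most one of the two remaining pieces. Let $I_{i-1}$ be a piece met by the fewest, and let $U_{i-1}$ be the arms whose intervals meet it. Label the other arms of $U_i$ by their side.

By induction $|U_i|<2^i$, so $U_0=\emptyset$ and the total risk is at most $\delta/3$. Since $\prod_{i\ge1}(1-(i+1)^{-2})=1/2$, we have $|I_i|\ge2^{i-J-1}|I|$. The cost is at most $C4^J|I|^{-2}\sum_i2^{-i}(i+1)^4(L+i)$. ∎

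We also use successive elimination, in a form that we call a *sieve*. It starts with all arms active and radius $w=w_h$. Each step draws a fresh estimate $y_a$ of every active arm with accuracy $w$, discards some arms, and halves $w$. The *load* of a sieve is the sum over its steps of $(\text{number of active arms})/w^2$.

**Algorithm 2: Scan-and-Split.** In epochs $n=1,2,\dots$, each using fresh samples, set $T=2^n/\varepsilon_+^2$ and $\sigma=\sqrt{j/T}$. Let $C_1=35000$.

1. *Locate the maximum.* Run a sieve that discards $a$ when $y_a<\max_{a'}y_{a'}-2w$, and stop just before its load would exceed $2T$. Let $w$, $V$ and $y$ be the radius, the sampled arms and the largest estimate of the last step performed. If $w>\gamma/4$, end the epoch. Otherwise set $W=[y+w-\varepsilon_+,\ y-w-\varepsilon_-]$.
2. *Shortcut.* If $Kw\le j\gamma$, set $I=W$ and $U=[K]$, and go to Step 5.
3. *Scan.* Cut $W$ into $\max\{1,\lfloor|W|/\max(\sigma,w)\rfloor\}$ equal closed cells. If there are more than $\lceil K/j\rceil$, keep only that many. Select a cell $I$ by Lemma 8.
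4. *Check.* Run a sieve with radii $w_h,\dots,w_0$. At radius $w_i$, discard $a$ if $\operatorname{dist}(y_a,I)>w_i$ and label it by its side of $I$. Let $U$ be the set of survivors. End the epoch if the load would exceed $C_1T$, or if $|U|>C_1j$.
5. *Split and stop.* Apply Lemma 9 to $(I,U)$, obtaining $I_0$ with midpoint $\theta_0$ and length $\ell$. Compute an estimate $\hat y$ of $\max_{a\in V}\mu_a$ with accuracy $\ell/2$ and risk $\delta/3$. Return the arms labelled "above", together with the point $\hat\varepsilon\in E$ nearest to $\hat y-\theta_0$.

The first step of a sieve has load $K/w_h^2\le T$, and each sieve has $O(\log K)$ steps. We give each sieve estimate of radius $w$ a total of $C(L+\log K+n)/w^2$ samples. All sieve estimates of epoch $n$ are then accurate except with probability $2^{-n}\delta/3$.

To compute $\hat y$, apply Lemma 7 to the coordinate functions on $V$, with $\ell/16$ in place of $\sigma$. One run has accuracy $\ell/2$ with probability at least $3/4$. The median of $CL$ runs has the required risk and costs $CL|V|/\ell^2$ samples.

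## 5 Conclusion

We determined the price of competing with the easiest tolerance, with the exact leading term and the order of the remainder. Freedom to lower $\varepsilon$ reduces the moderate-confidence overhead from $K$ to $\sqrt K$, and no further. The constants in our proofs are large, and we make no claim about practical performance. The lower bound leaves open the range $L>cK^4$. We expect a smaller remainder there, because the samples that every tolerance requires anyway begin to reveal which one is easiest. The multiplicative version of the problem is also open.

## Appendix A. Proof of Theorem 3

Fix a $\delta$-PAC algorithm and let $N_a(t)$ count the pulls of arm $a$ up to time $t$. We use the standard identity [KCG16]: up to an almost surely finite stopping time $S$, the KL divergence between the runs under $\mu$ and $\lambda$ equals $\sum_a\mathbb E_\mu[N_a(S)](\mu_a-\lambda_a)^2/2$. By pigeonhole, it has the following consequence.

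**(P)** Suppose that $M$ instances differ from $\mu^0$ on disjoint sets of arms, by at most $h$ per arm. Then for one of them, the divergence from the run under $\mu^0$ up to time $t$ is at most $th^2/(2M)$.

**The base instance.** Let $1\le m\le K/2$, $n=K-m-1$ and $d=\gamma/n\le4\varepsilon_+/K$. The instance $\mu^0$ has $m$ *leaders* of mean $0$, and *rungs* $i=0,\dots,n$ of mean $-\varepsilon_--id$. Set $t=mL/(10d^2)$.

Every tolerance in $E$ has a good rung within $d$ of its threshold. Raising a leader by $2d$ therefore invalidates every answer that is correct for $\mu^0$. By (P), one of these changes has divergence at most $L/5$. The binary divergence satisfies $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$. Applying this to the event that the algorithm stops by time $t$ with an answer correct for $\mu^0$ gives

$$\mathbb P_{\mu^0}(\tau\le t)\le\frac15+\frac{\log2}{L}+\delta\le\frac12 .$$

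Now take any family as in (P) with $th^2\le M/4$. By Pinsker's inequality, one of its members $\mu$ has $\mathbb P_\mu(\tau>t)\ge1/4$. As $t\ge8K$ for large $K$,

$$\mathbb E_\mu[\tau]-K\ge\frac{mL}{80d^2}.\tag{1}$$

**A hidden hole.** Let $m=j=\lfloor(K/(26L))^{1/4}\rfloor$ and $M=\lfloor n/(2j)\rfloor\ge K/(16j)$. In the $i$-th instance, the rungs strictly between $2(i-1)j$ and $2ij$ are moved to the mean of rung $2ij$. We can take $h=2jd$, and then $th^2=0.4j^3L\le M/4$.

At $\varepsilon=\varepsilon_-+(2i-1)jd$, we have $\alpha=jd$ and $H(\varepsilon)+A(\alpha)\le C/(jd^2)$. Lemma 2(i) and (1) give $R\ge cj^2L\ge c\sqrt{KL}$.

**A hidden leader.** Here we embed the example of [MJTN20, AKG22]. We may assume $r^2K^2L\ge64$, since otherwise the previous bound suffices. Let $m=M=\lfloor K/2\rfloor$. In the $i$-th instance, leader $i$ is raised by $h=d/\sqrt L\le\varepsilon_-/2$. Then $th^2=m/10\le M/4$.

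At $\varepsilon=\varepsilon_-$, the good arms are the leaders, $\alpha\ge\varepsilon_-/2$, and the rungs lie at distances $h,h+d,\dots$ from the threshold. Lemma 2(i) gives $T_E\le C(K/\varepsilon_-^2+L/d^2)$. With (1),

$$R\ge c\min\{K,\ L\varepsilon_-^2/d^2\}\ge c\min\{K,\ r^2K^2L\}.\qquad∎$$

## Appendix B. Proof of Theorem 4

Let $\zeta=L^{-2/5}$ and $L'=(1-3\zeta)L$. We first show that the final counts of any algorithm nearly form a certificate. The proof combines a change of measure of the kind used in [DK19] with the two shapes of alternatives found in [AKG22, Section 3].

**Lemma 10.** *Let $L\ge C$, $K\le L^2$, $t\le L^6/\varepsilon_+^2$ and $\mu\in[-2\varepsilon_+,0]^K$. For any $\delta$-PAC algorithm, with probability at least $1-\zeta$ under $\mu$, either $\tau>t$ or $N(\tau)/(2L')$ certifies $\hat\varepsilon$ at $\mu$.*

*Proof.* Suppose that the output is correct, that $\tau\le t$, and that some $\lambda$ with $\|\lambda-\mu\|^2_{N(\tau)}<2L'$ changes the status of an arm $k$ at tolerance $\hat\varepsilon$. We simplify $\lambda$ while preserving this change and without increasing any $|\lambda_a-\mu_a|$.

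- If $k$ becomes bad, pick $\ell$ with $\lambda_\ell>\lambda_k+\hat\varepsilon$. Clip $\lambda_k$ to $[-4\varepsilon_+,\mu_k]$ and $\lambda_\ell$ to $[\mu_\ell,2\varepsilon_+]$. Reset the other coordinates to those of $\mu$.
- If $k$ becomes good, clip all coordinates to $[-2\varepsilon_+,0]$ and let $y$ be their maximum. Replace $\lambda_a$ by $\min(\mu_a,y)$ for $a\ne k$.

In both cases, $\lambda$ is described by at most two indices and two real numbers. Round these numbers to multiples of $\varepsilon_+L^{-3}$, in the directions that preserve the new status of $k$. This adds at most $1$ to $\|\lambda-\mu\|_{N(\tau)}$. Hence, for some $\lambda$ in a fixed set of size at most $CL^{10}$, the event

$$\Omega_\lambda=\big\{\tau\le t,\ \ \hat G\ne G_{\hat\varepsilon}(\lambda),\ \ V:=\|\lambda-\mu\|^2_{N(\tau)}\le2L(1-2\zeta)\big\}$$

occurs.

Fix such a $\lambda$. At time $\min(\tau,\lfloor t\rfloor)$, the log-likelihood ratio of $\mu$ against $\lambda$ is $Y+V/2$, with $V$ evaluated at that time and $\mathbb E_\mu e^{uY-u^2V/2}=1$ for all $u$. Taking $u=\zeta/2$ gives $\mathbb P_\mu(Y>\zeta L,\ V\le2L)\le e^{-\zeta^2L/4}$. Since $\mathbb P_\lambda(\Omega_\lambda)\le\delta$, a change of measure gives $\mathbb P_\mu(\Omega_\lambda,\ Y\le\zeta L)\le e^{-\zeta L}$.

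The total failure probability is at most $\delta+CL^{10}e^{-L^{1/5}/4}$, which is below $\zeta$ for large $L$. ∎

**The base instance.** Let $B$ be a large integer constant, $n=\lfloor K/(2B)\rfloor$ and $d=\varepsilon_+/n$. The hypotheses of the theorem make $K$ as large as needed. The instance $\mu^0$ has maximum $0$ and consists of:

- one arm, called a *rung*, for each gap in $d\mathbb Z\cap[0,2\varepsilon_+]$;
- one arm for each other gap in $(d/B)\mathbb Z\cap[0,\varepsilon_+/2]$;
- all remaining arms, with gap $2\varepsilon_+$.

Let $T^0=T_E(\mu^0)$. Lemma 2(i) at $\varepsilon_+-d/2$ gives $T^0\le CB/d^2$, with $C$ independent of $B$. Lemma 2(ii) gives $T^*_\varepsilon\ge2B^2/d^2$ for $\varepsilon\le\varepsilon_+/2$. We fix $B$ so large that $2B^2/d^2\ge2T^0$.

Let $\rho=\varepsilon_+/10$ and $\eta=c_0\min\{1,(K/L)^{1/3}\}$, where $c_0\le1/2$ is a small constant. If the constant in $L\le cK^4$ is small enough, then $\eta K$ is large, and

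$$d\le\rho/10,\qquad 16K/\rho^2\le\eta/d^2.\tag{2}$$

Consider two *groups* of rungs, those with gaps in $[0.62\varepsilon_+,0.70\varepsilon_+]$ and those with gaps in $[0.90\varepsilon_+,0.98\varepsilon_+]$. Each has at least $cK$ members. For $k$ in a group, let $\mu^k$ be $\mu^0$ with arm $k$ raised by $\eta d$, and let $T^k=T_E(\mu^k)$. By Lemma 2(ii), $T^k\ge2/d^2$, and $T^*_\varepsilon(\mu^k)\ge2T^0$ for $\varepsilon\le\varepsilon_+/2$.

Call an arm *remote* for $\varepsilon$ if its gap in $\mu^0$ is at distance at least $\rho$ from both $0$ and $\varepsilon$. For every $\varepsilon$, at least one of the two groups is entirely remote.

**Lemma 11.** *Let $\mu$ be $\mu^0$ or $\mu^k$, and let $N$ certify $\varepsilon\in[\varepsilon_+/2,\varepsilon_+]$ at $\mu$. Then $|\max_a\lambda_a|\le2d$ on the ellipsoid of $N$. Moreover, resetting $N_a$ to $4/\rho^2$ on any set of remote arms yields another certificate.*

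*Proof.* The first claim follows from Lemma 2(ii) and $\alpha\le2d$. For the second, take $\lambda$ in the new ellipsoid. Returning the reset arms to their means gives a point of the old ellipsoid. At that point all statuses are correct and the maximum lies in $[-2d,2d]$. In $\lambda$, the reset arms have moved by less than $\rho/2$. By (2), they neither affect the maximum nor cross the threshold. ∎

**Lemma 12.** *For every $k$ in a group, $T^k\le T^0-\eta/d^2$.*

*Proof.* Choose $N$ certifying some $\varepsilon^*\in[\varepsilon_+/2,\varepsilon_+]$ at $\mu^0$, with $2|N|\le T^0+\rho^{-2}$. Let $\varepsilon\in\varepsilon^*+d\mathbb Z$ be the tolerance for which $k$ is the last good rung. It belongs to $E$.

We first transport the certificate from $\varepsilon^*$ to $\varepsilon$. Define $N'$ as follows.

- The *top* arms, those with gap less than $\rho$, keep their weights.
- The arms with gap in $(\varepsilon-\rho,\varepsilon+\rho)$ are all rungs. Each takes the weight of its translate near $\varepsilon^*$.
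- All other arms are remote for $\varepsilon$ and get weight $4/\rho^2$.

Let $\|\lambda-\mu^0\|_{N'}<1$. Form $\lambda'$ from $\mu^0$ by applying the same displacements to the top arms, and the displacements of the rungs near $\varepsilon$ to their translates. Then $\|\lambda'-\mu^0\|_N<1$, so $|\max\lambda'|\le2d$.

By Lemma 2(ii), these rungs move by less than $\rho$ and the top arms by less than $\rho+2d$. Hence $\lambda$ and $\lambda'$ have the same maximum, attained at a top arm. The rungs near $\varepsilon$ keep their status in $\lambda$ because their translates do in $\lambda'$. Top and remote arms stay away from the threshold. So $N'$ certifies $\varepsilon$ at $\mu^0$, and $2|N'|\le T^0+9K/\rho^2$.

Next let $s=(N'_k)^{-1/2}\le d$. Raise $\mu^0_k$ by $\eta d$ and lower $N'_k$ to $(s+\eta d)^{-2}$. A point of the new ellipsoid has $k$-th coordinate $\mu^0_k+\eta d+(s+\eta d)z$ with $|z|<1$. This exceeds the coordinate $\mu^0_k+sz$ of the corresponding point of the old ellipsoid, and it remains far below the maximum. We thus obtain a certificate at $\mu^k$. Its total weight has dropped by

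$$s^{-2}-(s+\eta d)^{-2}\ge d^{-2}\big(1-(1+\eta)^{-2}\big)\ge\eta/d^2 .$$

Therefore $T^k\le T^0+9K/\rho^2-2\eta/d^2$, and (2) concludes. ∎

**Choosing the hard instance.** Let $t_0=\lceil\eta L/d^2\rceil$. Let $S$ be the first time at which the algorithm stops or one group has received $t_0$ pulls. At time $S$, at least one group has fewer than $t_0$ pulls. We can therefore name the groups $\mathcal A$ and $\mathcal B$ so that

$$\Omega_1=\{\mathcal B\text{ has fewer than $t_0$ pulls at time }S\}$$

has probability at least $1/2$ under $\mu^0$.

Pick $k\in\mathcal B$ with $\mathbb E_{\mu^0}N_k(S)\le t_0/|\mathcal B|$. Up to time $S$, the divergence between the runs under $\mu^0$ and $\mu^k$ is at most $C\eta^3L/K\le1/8$, for $c_0$ small. By Pinsker's inequality, $\mathbb P_{\mu^k}(\Omega_1)\ge1/4$. On $\Omega_1$, the run ends with at least $t_0$ pulls in $\mathcal A$ or fewer than $t_0$ pulls in $\mathcal B$.

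**The loss.** Let $\tilde N=N(\tau)/(2L')$, and let $\Omega_2$ be the event of Lemma 10 for $\mu^k$ with $t=T^0L\le L^6/\varepsilon_+^2$. On $\Omega_2$ we have $\tau/L'=2|\tilde N|\ge T^k$. We claim that on $\Omega_1\cap\Omega_2$,

$$2|\tilde N|\ge T^k+\eta/(2d^2).\tag{3}$$

If $\tau>t$ or $\hat\varepsilon<\varepsilon_+/2$, then $2|\tilde N|\ge T^0$, and Lemma 12 gives (3). Otherwise $\tilde N$ is a certificate to which Lemma 11 applies, and one of the following two cases holds.

*Case 1: $\mathcal A$ is remote for $\hat\varepsilon$ and has at least $t_0$ pulls.* Resetting the weights on $\mathcal A$ gives $T^k\le2|\tilde N|-t_0/L'+8K/\rho^2$. With (2), this implies (3).

*Case 2: $\mathcal B$ is remote for $\hat\varepsilon$ or has fewer than $t_0$ pulls.* After lowering $\tilde N_k$ by Lemma 11 if necessary, we have a certificate $N''\le\tilde N$ at $\mu^k$ with $N''_k\le\eta/d^2$. Then $\|\mu^k-\mu^0\|_{N''}\le\eta^{3/2}$, so $N''/(1-\eta^{3/2})^2$ certifies $\hat\varepsilon$ at $\mu^0$. Since $T^0\le C/d^2$, for $c_0$ small we get

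$$2|\tilde N|\ge(1-2\eta^{3/2})T^0\ge T^0-\eta/(2d^2),$$

and Lemma 12 gives (3).

Taking expectations,

$$\mathbb E_{\mu^k}[\tau]\ge L'\Big((1-\zeta)T^k+\big(\tfrac14-\zeta\big)\frac{\eta}{2d^2}\Big)\ge LT^k(1-4\zeta+c\eta).$$

Finally, $K\le T^k$ and $\eta\ge c_0L^{-1/3}$, while $\zeta=L^{-2/5}$. For large $L$ we obtain $R\ge L+c\eta L$. ∎

## Appendix C. Proof of Theorem 5

**Correctness.** Given $p$, the variable $\chi_t=\sqrt t\,\|\hat\mu_t-\mu\|_\omega$ is the norm of a standard Gaussian vector of dimension at most $K$. By Gaussian concentration, $\mathbb P(\chi_t\ge b)\le2^{-n}\delta/Q$. If the answer is wrong, then $\sqrt tD_p(\hat\mu_t)\le\chi_t$. A union bound over checks and epochs shows that the risk is at most $\delta$.

**Regular epochs.** In a given epoch, let $D=D_p(\mu)$ and let $Z$ be as in Lemma 7. Let $\chi$ be the maximum of $\chi_t$ over the $Q$ checking times, defined as if the whole test were run. Then $\mathbb E\chi^2\le QK\le2\eta^2L$.

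Call the epoch *regular* if $Z\le\rho/4$ and $\chi\le5b$. Since $b^2\ge2L$, Markov's inequality shows that it is irregular with probability at most $2\eta^2/25\le\eta^2/12$.

If a regular epoch starts its test, then $D\ge3\rho/4$. As $\sqrt tD_p(\hat\mu_t)\ge\sqrt tD-\chi$, the algorithm stops no later than the first check at or after time $(b+\chi)^2/D^2\le64b^2/\rho^2$.

Let $n_0$ be the first epoch with $\rho\le D^*/2$. From then on, every regular epoch starts its test. So epoch $n_0+u$ is reached with probability at most $12^{-u}$, and $\tau<\infty$ almost surely.

**Cost.** Assume $\Delta_2\le\varepsilon_+$. By Lemma 2(iii), $n_0\le C\log K$, and $\rho>D^*/4$ in epoch $n_0$. Write $u=(n-n_0)_+$. Each of $K$, $\log Q$ and $n_0$ is $O(K/\eta)=O(\eta^2L)$, so

$$b\le\sqrt{2L}\,\big(1+C\eta\sqrt{1+u}\big).$$

Consider three expenses in an epoch: Step 2, one interval between checks, and the test if the epoch is irregular. Given that the epoch is reached, their expected total is at most $C\eta L(1+u)/\rho^2$. Summing over epochs gives $C\eta L/D^{*2}$.

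What remains is the time $(b+\chi)^2/D^2$ of the test in a regular epoch, which is paid at most once. It requires $\rho\le4D^*/3$, hence $n\ge n_0-2$. In such an epoch, $(D^*/D)^2\le(1+4Z/(3\rho))^2\le1+4Z/\rho$. Thus

$$\frac{(b+\chi)^2}{D^2}\le\frac{2L+Y_n}{D^{*2}},\qquad Y_n=(b+\chi)^2-2L+144\,b^2Z/\rho\ \ge0 .$$

Given that epoch $n$ is reached, $\mathbb EY_n\le C\eta L(1+u)$. Summing over $n\ge n_0-2$, we conclude that

$$\mathbb E[\tau]\le K+\frac{2L+C\eta L}{D^{*2}}\le K+T_E(\mu)(L+C\eta L).\qquad∎$$

## Appendix D. Proof of Theorem 6

**Correctness.** With probability at least $1-\delta$, all sieve estimates are accurate and both parts of Step 5 succeed. Then $V$ contains a best arm and $|y-\mu_1|\le w$, so

$$[\mu_1-\varepsilon_++2w,\ \mu_1-\varepsilon_--2w]\subset W\subset[\mu_1-\varepsilon_+,\ \mu_1-\varepsilon_-].\tag{4}$$

The threshold $\mu_1-(\hat y-\theta_0)$ lies in $I_0\subset W$. Hence $\hat\varepsilon=\hat y-\theta_0$, and the arms labelled "above" are exactly those of $G_{\hat\varepsilon}(\mu)$.

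**Cost of an epoch.** The sieves cost at most $CT(L+\log K+n)$, and the scan costs at most $CK/(j\sigma^2)=CTK/j^2$.

We have $|W|\ge\gamma/2$, and every cell has length at least $w$. So on both routes to Step 5, $(|U|+1)/|I|\le Cj/w$. Since $1\le|V|\le2Tw^2$, that step costs at most $CLj^2|V|/w^2\le CTj^2L$. Epoch $n$ therefore always costs at most

$$CT\,(j^2L+K/j^2+\log K+n).\tag{5}$$

**Precision of Step 1.** Suppose that the sieve estimates of the epoch are accurate. An arm active at a radius $w'<w_h$ has $\Delta_a\le8w'$. One more step would have brought the load above $2T$, so

$$2T<T+\frac43\sum_a\max\{\Delta_a/8,\ w/2\}^{-2}\le T+134A(w).$$

Consequently,

$$T\ge134A(x)\quad\Longrightarrow\quad w<x.\tag{6}$$

Taking $x=\gamma/(4K)$ shows that, on every instance, the shortcut is used once $T\ge CK^3/\varepsilon_+^2$. In particular, $\tau<\infty$ almost surely.

**When an epoch reaches Step 5.** Let $\mu$ and $\varepsilon$ be as in the theorem, with $T^*_\varepsilon<\infty$, and let $T\ge CT^*_\varepsilon$. We use (6) together with $A(x/\kappa)\le\kappa^2A(x)$ for $\kappa\ge1$.

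Suppose first that $|G_\varepsilon(\mu)|\ge2$ and $\varepsilon<2\varepsilon_-$, so that $j\ge rK$. Lemma 2(ii) gives $A(2\varepsilon_-)\le A(\alpha)\le T^*_\varepsilon$. By (6), $w<\varepsilon_-/4\le\gamma/4$. Then $Kw\le j\gamma$, and the shortcut is used.

In the remaining cases, define $x$ and $s$ as follows.

- If $|G_\varepsilon(\mu)|\ge2$ and $\varepsilon\ge2\varepsilon_-$, take $s=\alpha/4$ and $x=\varepsilon-s$.
- If $|G_\varepsilon(\mu)|=1$, take $s=(\Delta_2-\varepsilon)/2$ and $x=\varepsilon+s$.

In both cases $[x-s,x+s]\subset E$, and $|\Delta_a-x|\ge s$ for all $a$. Lemma 2(ii) gives $H(x)+A(s)\le CT^*_\varepsilon$. By (6), $w<s/4\le\gamma/4$. By (4), the point $\theta=\mu_1-x$ lies in $W$.

Assume that the shortcut is not used. We check that some cell passed to Lemma 8 has $F\le7j$.

- If cells were dropped, then $\lceil K/j\rceil$ remain, each of length at least $\sigma$. An arm contributes at most $3+2\sum_{i\ge1}i^{-2}<7$ to the sum of their crowdings. So one of them has $F\le7j$.
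- Otherwise, consider a cell $I'$ containing $\theta$. Its length is at most $2\max(\sigma,w)\le2\sigma+|\mu_a-\theta|/2$ for every $a$. Hence $|\mu_a-\theta|\le6\max\{\operatorname{dist}(\mu_a,I'),\sigma\}$, and $F(I')\le36\sigma^2H(x)\le j$.

Unless the scan fails, the selected cell thus has $F(I)\le1550j$. In Step 4, an arm active at a radius $w_i<w_h$ is within $4w_i$ of $I$, and a survivor is within $2\sigma$ of $I$. So the load is at most $T+22F(I)/\sigma^2\le C_1T$, and $|U|\le4F(I)\le C_1j$. The epoch therefore reaches Step 5.

**Summation.** Let $n_0$ be the first epoch with $T\ge C\min\{T^*_\varepsilon,K^3/\varepsilon_+^2\}$. Then $n_0\le C\log K$, and $T=O(T^*_\varepsilon)$ in that epoch by Lemma 2(iii). From epoch $n_0$ on, each epoch reaches Step 5 with conditional probability at least $0.8$, while $T$ doubles from one epoch to the next. Summing (5) and using $\log K\le\sqrt K\le j^2L+K/j^2$ proves the theorem. ∎
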